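# A sharp complexity threshold for a modified conjugate descent projection method for convex constrained monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Abdullahi et al. derived a modified conjugate descent (CD) direction with a scale parameter $\xi>0$ and a damping parameter chosen by eigenvalue analysis. We study the projection method that uses this direction at every iteration, without their switching rule, with the previous direction as memory and with their line search. On solvable Lipschitz monotone equations it reaches residual $\epsilon$ in $O(\epsilon^{-4})$ iterations. If $\xi>1$ and the initial trial step is large enough, this bound is attained by skew-symmetric linear systems in $\mathbb R^8$ with a subspace constraint. Unconstrained systems in $\mathbb R^4$ suffice if, in addition, the backtracking factor exceeds $1/\sqrt2$. If $\xi<1$, the worst case over skew-symmetric systems is $\Theta(\epsilon^{-2})$. The results extend to every base damping $b\ge\xi$, for which the threshold is $\xi(1+b)^2=4b$. The exact order at the threshold itself is left open.

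**Keywords:** conjugate descent; monotone equations; convex constraints; iteration complexity; lower bound

**Mathematics Subject Classification:** 65H10, 65K05, 90C30, 90C60

## 1. Introduction

Let $\psi\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $\mathcal H:\mathbb R^n\to\mathbb R^n$ be monotone, so that $(\mathcal H(x)-\mathcal H(y))^T(x-y)\ge0$ for all $x,y$. The problem of interest is

$$\mathcal H(x)=0,\qquad x\in\psi. \tag{1.1}$$

Norms are Euclidean, and $\mathcal H_k$ stands for $\mathcal H(x_k)$. We call (1.1) *skew-symmetric* if $\mathcal H(x)=Sx+q$ with $S^T=-S$. Bilinear saddle point problems lead to systems of this kind.

Many derivative-free methods for (1.1) combine a conjugate gradient (CG) direction with the projection step of Solodov and Svaiter [2]. Fletcher's CD direction [3] is one choice. Yu and Guan [4] added to it a damping term of the type used by Hager and Zhang [5], which gives sufficient descent when its coefficient exceeds $1/4$. Abdullahi et al. [1] introduced a scale parameter $\xi$ and selected the damping from the eigenvalues of a symmetrized search direction matrix. Their analysis allows every $\xi>0$ and gives no rate of convergence.

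Gonçalves and Menezes [6] and Ou and Li [7] developed general convergence frameworks for projection methods. Kimiaei et al. [8, 9] proved upper complexity bounds for subspace variants. As for lower bounds, Golowich et al. [10] showed that the extragradient method needs order $\epsilon^{-2}$ iterations on bilinear problems, whereas the optimal order is $\epsilon^{-1}$ [11]. We know of no earlier lower bound above $\epsilon^{-2}$ for a CG projection method on linear systems.

In unconstrained minimization, Powell [12] observed that CG directions can remain almost orthogonal to the gradient, a behavior known as jamming. Dai and Yuan [13] showed that, under Wolfe steps, convergence can fail when the CG parameter is too large relative to their own. We borrow their normalization of the direction. In our setting, however, the steps cannot be chosen adversarially, because backtracking determines them.

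This paper examines how far the conclusions of [1] can be strengthened for the direction derived there. The method is Algorithm 2.1 below. It has parameters $b\ge\xi>0$, and the rule of [1] is the case $b=\xi$. Put

$$\Xi=\frac{\xi(1+b)^2}{4b}. \tag{1.2}$$

Let $L$ be the Lipschitz constant, $R$ a bound on the initial distance to a solution, $\sigma$ the line search constant and $\zeta\ge1/L$ the initial trial step. For small $\epsilon$ we prove the following.

- The method stops after $O(L^4R^2\sigma^{-2}\epsilon^{-4})$ iterations (Theorem 3.1).
- If $\Xi>1$ and $\zeta L$ exceeds a constant, skew-symmetric systems of fixed dimension attain this bound up to a constant factor (Theorem 4.1).
- If $\Xi<1$, the worst case over skew-symmetric systems is $\Theta(\epsilon^{-2})$ (Theorem 3.1 and Proposition 4.1).

For $b=\xi$ the threshold is $\xi=1$. The Yu–Guan direction with $b>1$ lies on the slow side.

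## 2. Motivation and derivation

Let $b\ge\xi>0$ and $\varphi\le0$. The directions are $d_0=-\mathcal H_0$ and

$$d_{k+1}=-\mathcal H_{k+1}-\xi\frac{\|\mathcal H_{k+1}\|^2}{\mathcal H_k^Td_k}d_k-\xi b_{k+1}\frac{\|\mathcal H_{k+1}\|^2\,\mathcal H_{k+1}^Td_k}{(\mathcal H_k^Td_k)^2}d_k, \tag{2.1}$$

where

$$b_{k+1}=b-\frac{\varphi}{\|d_k\|^2}\left(\frac{\sqrt\xi\,\mathcal H_{k+1}^Td_k}{\max\{\|\mathcal H_{k+1}\|,\xi\|\mathcal H_k\|\}}+\frac{\mathcal H_k^Td_k}{\max\{\|\mathcal H_k\|,\xi\|\mathcal H_{k+1}\|\}}\right)^2. \tag{2.2}$$

For $b=\xi$ these are formulas (2.6) and (2.28) of [1] with $s_k=\alpha_kd_k$, as in (1.3) there. For $\xi=1$ and $\varphi=0$ they give the Yu–Guan direction.

**Remark 2.1.** If $s_k$ is instead the displacement after projection, the denominator $\mathcal H_k^Ts_k$ can vanish. This happens for a rotation through a right angle with $\psi$ a coordinate axis.

The algorithm UMCD of [1] switches between two formulas, see (2.27) there. The one containing $\xi$ and $b_k$ requires $\mathcal H_k^Ts_k>0$, so it is never used after a descent step. To see the effect of these parameters we use (2.1) at every iteration. We make no claim about the switched algorithm.

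Define

$$D_k=-\mathcal H_k^Td_k,\qquad u_k=d_k/D_k,\qquad \tau_k=-\mathcal H_{k+1}^Tu_k,\qquad U_k=\|\mathcal H_k\|\|u_k\|\ge1,$$

$$\theta(\tau,\beta)=\xi(1+\beta\tau),\qquad m(\tau,\beta)=\frac{\theta(\tau,\beta)}{1+\tau\theta(\tau,\beta)}.$$

Write $\theta_k=\theta(\tau_k,b_{k+1})$ and $m_k=m(\tau_k,b_{k+1})$.

**Lemma 2.1.** *While the residuals are nonzero, the following hold with constants depending only on $\xi,b,\varphi$.*

*(i) $D_k\ge\frac34\|\mathcal H_k\|^2$, and*

$$D_{k+1}=(1+\tau_k\theta_k)\|\mathcal H_{k+1}\|^2,\qquad u_{k+1}=m_ku_k-\mathcal H_{k+1}/D_{k+1}. \tag{2.3}$$

*(ii) $b\le b_{k+1}\le b+B\min\{1,(1+\tau_k^2)/U_k^2\}$ for a constant $B$, and $|m_k|$ is bounded.*

*(iii) If $\Xi<1$, there are $\bar m<1$ and $\bar U$ such that $|m_k|\le\bar m$ whenever $U_k\ge\bar U$.*

*(iv) If $\Xi>1$, then $m(\tau,b)-1$ has two simple zeros $t_1<t_2$ and is positive exactly between them. Moreover $0<t_2<1$, and $t_1<0$ if $\xi>1$.*

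*Proof.* Formula (2.1) reads $d_{k+1}=-\mathcal H_{k+1}+\theta_k\|\mathcal H_{k+1}\|^2u_k$, which gives (2.3). For $\beta\ge\xi$ we have $1+\tau\theta\ge1-\xi/(4\beta)\ge3/4$. This proves (i).

Divide the two terms inside the square in (2.2) by $\|d_k\|$. Their absolute values are then at most $\min\{\sqrt\xi,|\tau_k|/(\sqrt\xi U_k)\}$ and $1/U_k$, respectively. Also $m(\tau,\beta)\to0$ as $|\tau|\to\infty$, uniformly for $\beta\in[b,b+B]$. This proves (ii).

For $\beta=b$, the sign of $m-1$ is that of $\xi(1+b\tau)(1-\tau)-1$. This concave quadratic has its maximum $\Xi-1$ at $\tau=(b-1)/(2b)$. The sign of $m+1$ is that of $1+\xi(1+b\tau)(1+\tau)$, which is at least $1-\Xi$. Thus $\Xi<1$ implies $\sup_\tau|m(\tau,b)|<1$. Statement (iii) follows from (ii) for bounded $\tau_k$, and from the decay of $m$ for large $|\tau_k|$.

If $\Xi>1$, then $b\ge\xi$ forces $b>1$, so the maximum lies in $(0,1)$. The quadratic equals $\xi-1$ at $0$ and $-1$ at $1$. This proves (iv). $\square$

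The method uses the line search of [1], which goes back to Li and Li [14].

**Algorithm 2.1.**

**Input:** $x_0\in\psi$, $\rho\in(0,1)$ and $\zeta,\sigma,\epsilon>0$. Set $k=0$.

**Step i:** Stop if $\|\mathcal H_k\|\le\epsilon$. Otherwise compute $d_k$ as above.

**Step ii:** Let $\alpha_k$ be the largest $\alpha\in\{\zeta,\zeta\rho,\zeta\rho^2,\dots\}$ for which $z=x_k+\alpha d_k$ satisfies

$$-\mathcal H(z)^Td_k\ge\sigma\alpha\|\mathcal H(z)\|\|d_k\|^2. \tag{2.4}$$

A zero of $\mathcal H$ outside $\psi$ is rejected, since Step iv would be undefined there.

**Step iii:** Put $z_k=x_k+\alpha_kd_k$. Stop if $z_k\in\psi$ and $\|\mathcal H(z_k)\|\le\epsilon$.

**Step iv:** With $P_\psi$ the projection onto $\psi$, put

$$x_{k+1}=P_\psi[x_k-\lambda_k\mathcal H(z_k)],\qquad \lambda_k=\frac{\mathcal H(z_k)^T(x_k-z_k)}{\|\mathcal H(z_k)\|^2}.$$

Increase $k$ by one and return to Step i.

For continuous $\mathcal H$, Step ii is finite by Lemma 2.1(i). We denote by $N$ the index at which the algorithm stops.

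## 3. Convergence analysis

**Assumption 3.1.** $\mathcal H$ is monotone and $L$-Lipschitz on $\mathbb R^n$, and (1.1) has a solution $\bar x$ with $\|x_0-\bar x\|\le R$.

**Assumption 3.2.** $\zeta L\ge1$ and $\sigma\epsilon\le L$.

Put $\Delta_k=\|z_k-x_k\|$ and $\delta_k=\lambda_k\|\mathcal H(z_k)\|$.

**Lemma 3.1.** *Under Assumptions 3.1 and 3.2, we have $\|\mathcal H_k\|\le LR$ for $k\le N$, and $\sum_{k<N}\delta_k^2\le R^2$. For $k<N$,*

$$\|x_{k+1}-x_k\|\le\delta_k\le\Delta_k,\qquad \sigma\Delta_k^2\le\delta_k\le\frac{\Delta_k}{\|u_k\|\|\mathcal H(z_k)\|}, \tag{3.1}$$

$$L\Delta_k\ge\frac{\rho\epsilon}{3U_k}. \tag{3.2}$$

*The last inequality in (3.1) is an equality for skew-symmetric systems.*

*Proof.* The first part is the standard argument of [2]. Monotonicity gives $\mathcal H(z_k)^T(z_k-\bar x)\ge0$. Since $P_\psi$ is nonexpansive,

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\delta_k^2,$$

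and the first two claims follow. The first three inequalities in (3.1) follow from nonexpansiveness, the Cauchy–Schwarz inequality and (2.4). The last one is $-\mathcal H(z_k)^Td_k\le D_k$. It follows from monotonicity, with equality in the skew-symmetric case.

To prove (3.2), we may assume $L\Delta_k<\rho\epsilon/3$. Since $\zeta\|d_k\|\ge3\epsilon/(4L)$, a trial point at distance $\Delta'=\Delta_k/\rho$ was rejected. Its residual is at most $2\|\mathcal H_k\|$, so

$$1/\|u_k\|-L\Delta'\le2\sigma\Delta'\|\mathcal H_k\|.$$

Division by $\|\mathcal H_k\|>\epsilon$ gives $1/U_k\le\Delta'(L/\epsilon+2\sigma)\le3L\Delta'/\epsilon$. $\square$

If $U_k$ were bounded, Lemma 3.1 would bound $N$ at once. Section 4 shows that $U_k$ can have order $1/\epsilon$, so we use $\log\|u_k\|$ as a potential.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold. There is a constant $C$, depending only on $\xi,b,\varphi,\rho$, such that:*

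*(a) $N\le C\,L^4R^2/(\sigma^2\epsilon^4)$;*

*(b) if $\Xi<1$ and the system is skew-symmetric, then $N\le C\,L^2R^2/\epsilon^2$.*

*Proof.* We may assume $N\ge1$, so that $LR>\epsilon$. For $k+1<N$, (2.3) and (3.1) give

$$\frac{\|u_{k+1}\|}{\|u_k\|}\le|m_k|+\frac4{3U_k}\frac{\|\mathcal H_k\|}{\|\mathcal H_{k+1}\|}\le|m_k|+\frac4{3U_k}\Big(1+\frac{L\delta_k}\epsilon\Big). \tag{3.3}$$

(a) Let $y_k=L\Delta_k/\epsilon$. Then $1/U_k\le3y_k/\rho$ by (3.2). If $y_k<1$, (3.1) gives

$$|1-\tau_k|=|(\mathcal H_{k+1}-\mathcal H_k)^Tu_k|\le\frac{L\Delta_k}{\|\mathcal H(z_k)\|}\le\frac{y_k}{1-y_k}.$$

We have $0<m(1,\beta)<1$ on the compact interval $[b,b+B]$. Hence the right side of (3.3) is at most a constant less than $1$ when $y_k$ is below a fixed positive number. It is always at most a constant times $1+y_k$. Therefore, for some $c,C'>0$,

$$\log(\|u_{k+1}\|/\|u_k\|)\le-c+C'y_k^4.$$

Fix $K<N$ and sum over $k<K$. Since $\|u_0\|\le1/\epsilon$, $\|u_K\|\ge1/(LR)$ and $\sum\Delta_k^4\le R^2/\sigma^2$, we obtain

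$$cK\le\log(LR/\epsilon)+C'L^4R^2/(\sigma^2\epsilon^4).$$

This proves (a), because $1<L^2R^2/\epsilon^2\le L^4R^2/(\sigma^2\epsilon^4)$.

(b) Now let $y_k=L\delta_k/\epsilon$. The equality case of (3.1) gives

$$\delta_k\ge\frac{\Delta_k}{\|u_k\|(\|\mathcal H_k\|+L\Delta_k)}.$$

The right side increases with $\Delta_k$, so (3.2) yields $y_k\ge\rho/(6U_k^2)$. Thus small $y_k$ forces large $U_k$. By Lemma 2.1(iii) and (3.3),

$$\log(\|u_{k+1}\|/\|u_k\|)\le-c+C'y_k^2.$$

Summing as before and using $\sum\delta_k^2\le R^2$ proves (b). $\square$

## 4. Worst-case examples

We identify $\mathbb R^2$ with $\mathbb C$, so that multiplication by $i$ is skew-symmetric. A slow rotation, as in [10], shows that the exponent in Theorem 3.1(b) is exact.

**Proposition 4.1.** *Let $\epsilon\le LR/2$, $\psi=\mathbb C$, $\mathcal H(x)=2i\epsilon x/R$ and $|x_0|=R$. Then $N\ge cR^2/(\zeta\epsilon)^2$, where $c>0$ depends only on $\xi,b,\varphi$.*

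*Proof.* Here $x_{k+1}$ is the orthogonal projection of $x_k$ onto the line $\mathbb Rz_k$. Since $-\mathcal H(z_k)^Tu_k=1$, we have $x_{k+1}=\tau_kz_k$ with $\tau_k=z_k^Tx_k/|z_k|^2$.

Suppose $d_k^Tx_k\ge0$, as holds for $k=0$. Then $|z_k|\ge|x_k|$ and $0<\tau_k\le1$. So $d_{k+1}^Tx_{k+1}$ is a positive multiple of $d_k^Tx_k+\lambda_kD_k$, and the supposition holds for all $k$.

By (2.3), $\delta_k=\alpha_kD_k/\|\mathcal H(z_k)\|\le C\zeta\epsilon$. Finally $|x_{k+1}|^2=|x_k|^2-\delta_k^2$, and stopping requires $|x_k|\le R/2$. $\square$

The next theorem is the main result.

**Theorem 4.1.** *Let $b\ge\xi>0$, $\varphi\le0$ and $\Xi>1$. There are $c,\zeta_0>0$, depending only on $\xi,b,\rho$, with the following property. Let $L,R,\sigma>0$ and $\zeta L\ge\zeta_0$. For every sufficiently small $\epsilon$ there are a skew-symmetric $S\in\mathbb R^{8\times8}$ with $\|S\|=L$, a subspace $\psi$, and $x_0\in\psi$ with $\|x_0\|\le R$, such that Algorithm 2.1 applied to $\mathcal H(x)=Sx$ has*

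$$N\ge c\,\frac{L^4R^2}{\sigma^2\epsilon^4}.$$

*If $\xi>1$ and $\rho>1/\sqrt2$, one can take $S\in\mathbb R^{4\times4}$ and $\psi=\mathbb R^4$.*

The example consists of a fast rotation with amplitude of order $\epsilon$ and a very slow rotation with amplitude of order $R$. The fast rotation jams the direction, so that the iterates move only $O(\epsilon^2)$ per step. On its own it would decay and release the jam. We show that the slow rotation keeps replenishing it.

We begin with two scalar lemmas. Take $p\in(0,1]$ with $t_1<1-p<t_2$, and $\varrho\in(0,\rho)$. For $w>0$ put

$$\tau(w)=1-p+\frac p{1+w},\qquad M(w)=m(\tau(w),b),\qquad G(w)=w(1+w).$$

Define $\hat w>0$ by $\tau(\hat w)=t_2$. Then $0<M<1$ on $(0,\hat w)$ and $M>1$ on $(\hat w,\infty)$. Set

$$\underline w=\varrho\hat w/\rho<\hat w,\qquad \overline w=\hat w/\varrho>\hat w/\rho.$$

**Lemma 4.1.** *Let $0<\rho w^*\le w\le w^*$. If $w^*\ge\underline w$, then $G(w^*)/M(w)>G(\underline w)$. If $w^*\le\overline w$, then $G(w^*)/M(w)<G(\overline w)$.*

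*Proof.* Since $1/m=\tau+1/\theta$, the function

$$\frac{G(w)}{M(w)}=w\Big(1+(1-p)w+\frac{1+w}{\theta(\tau(w),b)}\Big)$$

is increasing. The first claim is clear for $w<\hat w$. For $w\ge\hat w$ it follows from $G(w^*)/M(w)\ge G(w)/M(w)\ge G(\hat w)$.

The second claim is clear for $w>\hat w$. For $w\le\hat w$, use that $G(w/\rho)/G(w)$ is also increasing:

$$\frac{G(w^*)}{M(w)}\le\frac{G(w/\rho)}{G(w)}\cdot\frac{G(w)}{M(w)}\le G(\hat w/\rho)<G(\overline w).\qquad\square$$

**Lemma 4.2.** *One can choose $p,\varrho$ as above, $\Lambda>0$ and $\gamma_1,\gamma_2\in\mathbb R$ so that*

$$T_1(w)=\frac{w(2w-\Lambda)}{(1+w)^2}+\gamma_1\big(M(w)^{-1}-1\big),$$

$$T_2(w)=\frac{w(\Lambda-(2-p)w)}{(1+w)^2}+\gamma_2\big(M(w)^{-2}-1\big)$$

*are positive on $I=[\varrho\hat w,\hat w/\varrho]$. If $\xi>1$ and $\rho>1/\sqrt2$, one can take $p=1$.*

*Proof.* **Case I.** If $\xi>1$ and $\rho>1/\sqrt2$, take $p=1$, $\varrho\in(1/\sqrt2,\rho)$, $\Lambda=\sqrt2\,\hat w$ and $\gamma_1=\gamma_2=0$.

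**Case II.** In general, take $\varrho=\rho/2$ and let $p\downarrow1-t_2$, so that $\hat w\to\infty$. Let $\gamma_0$ be the derivative of $1/m(\cdot,b)$ at $t_2$, which is positive by Lemma 2.1(iv). Uniformly for $w=y\hat w\in I$,

$$M(w)^{-j}-1=\frac{j\gamma_0p}{\hat w}\Big(\frac1y-1+o(1)\Big),\qquad j=1,2.$$

Choose $\Lambda=(2-p/2)\hat w$, $\gamma_1=\Lambda/(\gamma_0p)$ and $\gamma_2=-\gamma_1/2$. The terms in $1/y$ cancel, and both $T_1$ and $T_2$ equal $p/2+o(1)$ on $I$. Since $1-t_2>0$, every $p$ close enough to $1-t_2$ works. $\square$

We fix these constants and construct the system. Replacing $\mathcal H(x)$ by $(\sigma/L)\mathcal H(x/\sigma)$ changes $(L,\sigma,\zeta,R,\epsilon)$ into $(1,1,\zeta L,\sigma R,\sigma\epsilon/L)$ and only rescales the iterates. So we assume $L=\sigma=1$, and we set $\zeta_0=2(1+\rho\overline w)$.

For small $\eta>0$ and a constant $\kappa>0$ chosen later, put

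$$R_1=\tfrac12\sqrt p\,R,\qquad\omega=\eta^2/R_1,\qquad A=\operatorname{diag}(i,i\omega),\qquad x_0=(\kappa\eta,R_1)\in\mathbb C^2.$$

If $p=1$, take $S=A$ and $\psi=\mathbb C^2$. Otherwise take $S=\operatorname{diag}(A,0)$ on $\mathbb C^2\times\mathbb C^2$ and

$$\psi=\{(x,\sqrt{1/p-1}\,x):x\in\mathbb C^2\},$$

and start from the point of $\psi$ with first block $x_0$. Its norm is at most $R$ for small $\eta$. Residuals and directions have zero second block, so we record only first blocks. In both cases,

$$x_{k+1}=x_k-\mu Az_k,\qquad \mu=p\,\alpha_kD_k/\|Az_k\|^2. \tag{4.1}$$

We ignore the stopping tests until the end of the proof. The symbols $O$, $o$ and $\asymp$ refer to $\eta\to0$. They may depend on the fixed parameters and on the constants in the hypotheses, but never on $k$. We often omit the index $k$ and mark the index $k+1$ by a subscript $+$.

Write $Ax_k=(h,g)$ and $u_k=(u^{(1)},u^{(2)})$. Since $-\mathcal H_k^Tu_k=1$, there are real numbers $f,a,a'$ with

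$$v:=-u^{(1)}\bar h=1-f+ia,\qquad v':=-u^{(2)}\bar g=f+ia'.$$

Thus $f$ is the share of the descent that comes from the slow rotation. For a trial step $\alpha$ put

$$\ell=\frac{\alpha D}{|h|^2},\qquad\ell'=\frac{\omega\alpha D}{|g|^2},\qquad Z=1-i\ell v,\qquad Z'=1-i\ell'v',\qquad w=\ell a.$$

Then $Az=(hZ,gZ')$. For the accepted step, $h_+=h(1-i\mu Z)$ and $g_+=g(1-i\mu\omega Z')$. Hence

$$-u^{(1)}\bar h_+=v+i\mu v-\mu\ell|v|^2,\qquad -u^{(2)}\bar g_+=v'+i\mu\omega v'-\mu\omega\ell'|v'|^2.$$

Together with (2.3), this gives the exact relations

$$\begin{aligned}
\tau_k&=1-\mu(a+\ell|v|^2)-\mu\omega(a'+\ell'|v'|^2),\\
a_+&=m_k\big(a+\mu(1-f)\big),\qquad a'_+=m_k(a'+\mu\omega f),\\
f_+&=m_k\big(f-\mu\omega(a'+\ell'|v'|^2)\big)+|g_+|^2/D_+.
\end{aligned} \tag{4.2}$$

Call an index *regular* if

$$|h|\asymp\eta,\quad|g|\asymp\eta^2,\quad D=O(\eta^2),\quad a\ge0,\quad0<f=O(\eta|v|),\quad0\le a'\le\eta^{1/2}f.$$

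**Lemma 4.3.** *At a regular index there is $\alpha^*>0$ such that a trial step is accepted exactly when $\alpha\le\alpha^*$. With stars denoting values at $\alpha^*$,*

$$\ell^*|Z^*||h|\big(|v|^2+f^2|h|^2/|g|^2\big)=1+o(1). \tag{4.3}$$

*For the accepted step, $\|Az_k\|\ge|h|$, $\mu\le1/|v|$, $\mu\ell\le|v|^{-2}$, and*

$$\mu=(1+o(1))\,p\ell/|Z|^2,\qquad\tau_k=1-p+p\operatorname{Re}(1/Z)+o(1), \tag{4.4}$$

$$\Big|\frac{h_+}h\Big|^2=1+\mu\ell\,(2f-2+p+o(1)),\qquad\Big|\frac{h_+}h\Big|\ge\max\Big\{\frac1{1+\ell},\,1-\frac1{|v|^2}\Big\}, \tag{4.5}$$

$$\frac{g_+}g=1+O(\eta^2),\qquad f_+=m_k\Big(f+\frac{|g|^2}{\theta_k|h_+|^2}+o(\eta^2)\Big). \tag{4.6}$$

*Moreover $\theta_k\asymp m_k\asymp1$, $|h_+|\asymp\eta$, $D_+=O(\eta^2)$, $f_+>0$ and $0\le a'_+\le\eta^{1/2}f_+$.*

*Proof.* From $|v|\ge1-f$ we get $|v|\ge1-o(1)$. For every trial step,

$$|Z|^2=1+2\ell a+\ell^2|v|^2,\qquad\ell'=O(\ell),\qquad|Z'|=O(|Z|).$$

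Hence $|h|\le|hZ|\le\|Az\|=(1+o(1))|hZ|$.

Condition (2.4) reads $\alpha D\|u\|^2\|Az\|\le1$. Its left side increases from $0$ to $\infty$ with $\alpha$, because $a,a'\ge0$. This defines $\alpha^*$, and $\|u\|^2=|v|^2/|h|^2+|v'|^2/|g|^2$ gives (4.3).

The formula for $\mu$ follows from (4.1), as does $\mu\le\ell/|Z|^2$. The latter implies $\mu\le\mu|Z|\le1/|v|$ and $\mu\ell\le|v|^{-2}$. Consequently $g_+/g=1+O(\eta^2)$, and every term of (4.2) that contains $\mu\omega$ is $O(\eta^3)$.

The identity $\ell(a+\ell|v|^2)=|Z|^2-\operatorname{Re}Z$ now gives the formula for $\tau_k$. In particular $\tau_k$ is within $o(1)$ of $[0,1]$, so $\theta_k\asymp m_k\asymp1$.

Expanding $|1-i\mu Z|^2=1-2\mu\ell(1-f)+\mu^2|Z|^2$ gives the first part of (4.5). The real and imaginary parts show that

$$|1-i\mu Z|\ge\max\{1-\mu\ell,\mu\}\ge1/(1+\ell),$$

which gives the second part. Since $\ell\le\zeta D/|h|^2=O(1)$ and $\mu|Z|=O(1)$, we get $|h_+|\asymp\eta$, and then $D_+=O(\eta^2)$ by (2.3).

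Finally, $1/D_+=m_k/(\theta_k\|\mathcal H_+\|^2)$ gives (4.6). The term added to $f$ there is positive and of order $\eta^2$, while the term added to $a'$ is nonnegative and $O(\eta^3)$. This proves the last two claims. $\square$

When $a>0$, define

$$X=\frac{|h|^2}{\eta^2},\qquad Y=\frac f{\eta a},\qquad\chi=Y\sqrt X,\qquad E=\frac{|g|^2}{\eta^4}.$$

Call a regular index *jammed* if $a\asymp1/\eta$.

**Lemma 4.4.** *At a jammed index, $w^*\asymp1$, the accepted step has $\rho w^*<w\le w^*$, and*

$$G(w^*)\,a|h|\,(1+\chi^2/E)=1+o(1). \tag{4.7}$$

*The next index is jammed, possibly with other implied constants, and*

$$\frac{a_+}a=M(w)+o(1),\qquad f_+=M(w)f+o(1),\qquad G(w^*_+)=\frac{G(w^*)}{M(w)}+o(1). \tag{4.8}$$

*Furthermore, with*

$$\nu=\frac{pw}{(1+w)^2a^2}\asymp\eta^2,\qquad J=\frac{E(1+w)^2}{pw\,\theta(\tau(w),b)},$$

*we have*

$$\log X_+-\log X=\nu\,[\,w(2f-2+p)+o(1)\,], \tag{4.9}$$

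$$Y_+-Y=\nu\Big[\frac{Jf}{XY}-(1-f)Y+o(1)\Big]. \tag{4.10}$$

*Proof.* Here $f=O(1)$ and $|v|=(1+o(1))a$, and $Z=(1+o(1))(1+w)$ for every trial step. So (4.3) becomes (4.7), which gives $w^*\asymp1$. Then $\alpha^*\le4w^*/(3a)<\zeta$. Backtracking therefore occurs, and $\rho w^*<w\le w^*$.

By (4.4), $\tau_k=\tau(w)+o(1)$ and $\mu/a=(1+o(1))\nu$. Since $U_k\ge|v|\to\infty$, Lemma 2.1(ii) gives $b_{k+1}=b+o(1)$. Hence $m_k=M(w)+o(1)$. Now (4.2) and Lemma 4.3 give the first two parts of (4.8) and show that the next index is jammed. Formula (4.9) follows from (4.5).

In the quotient $f_+/a_+$ the factor $m_k$ cancels:

$$Y_+=\frac{f+E\eta^2/(\theta_kX)+o(\eta^2)}{\eta a\,\big(1+\nu(1-f)+o(\eta^2)\big)}.$$

Since $\eta a=f/Y$, this is (4.10). Thus $X$, $\chi$ and $E$ change by $o(1)$. Comparing (4.7) at the two indices completes (4.8). $\square$

The next lemma shows that the prescribed start $d_0=-\mathcal H_0$ leads into a jam.

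**Lemma 4.5.** *Let $\zeta\ge\zeta_0$. For a suitable $\kappa$ and all small $\eta$, there is a jammed index $K$ with*

$$w^*\in[\underline w,\overline w],\qquad X=1+o(1),\qquad E=1+o(1),\qquad Y=o(1).$$

*All earlier indices are regular and satisfy $|h_k|\ge|h_K|$.*

*Proof.* First fix any $\kappa>0$. The index $0$ is regular, with $a=a'=0$ and $f=O(\eta^2)$. By (4.3), $\alpha_0=\zeta$. Hence $a_1\asymp1$, $Y_1=O(\eta)$ and $|h_1|\le|h_0|$.

Let $K$ be the first $k\ge1$ with $w_k^*\le\overline w$. We show by induction that each $k\in[1,K]$ is regular, with uniform constants, and satisfies

$$Y_k\le\eta^{1/2},\qquad a_k\ge a_1m_*^{k-1},$$

for a constant $m_*>1$. At such an index $|v|\asymp a$, so (4.3) gives

$$G(w^*)\,a\asymp1/\eta. \tag{4.11}$$

Suppose $k<K$. Then $a=O(1/\eta)$ and $f=O(\eta^{1/2})$. If the step was backtracked, $|Z|\ge1+w>1+\rho\overline w$. Otherwise $|Z|\ge\ell|v|\ge\zeta/2\ge1+\rho\overline w$.

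By (4.4), $\tau_k$ is therefore within $o(1)$ of $[1-p,\tau(\rho\overline w)]$. This is a compact subset of $(t_1,t_2)\cap[0,1]$. Since $m(\tau,\beta)$ is nondecreasing in $\beta$ for $\tau\ge0$, we get $m_k\ge m_*>1$ and $a_{k+1}\ge m_*a_k$.

Next, $|\tau_{k-1}|\le2$ and (2.3) bound $\ell$ by a fixed multiple of $\zeta$. So (4.5) gives

$$0\le\log|h_k/h_{k+1}|=O(m_*^{-2k}), \tag{4.12}$$

with a constant independent of those in the induction hypothesis. Summing, $|h|\asymp\eta$ uniformly. By (4.2) and (4.6), $Y_{k+1}\le Y_k+O(\eta/a_k)$, and summing gives $Y_{k+1}=O(\eta)$. Also $k=O(\log(1/\eta))$, so $E=1+o(1)$. With Lemma 4.3 this closes the induction, and it shows that $K$ is finite.

By (4.11), $a_K$ is at least of order $1/\eta$. Since $a_{k+1}=O(a_k)$ for $1\le k<K$, it follows that $K\to\infty$ and that both $K-1$ and $K$ are jammed. Lemma 4.1 and (4.8) give $w^*_K\ge\underline w$.

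It remains to choose $\kappa$. For fixed $k$ we have $a_k=O(1)$, so (4.3) gives $\alpha_k=\zeta$ for small $\eta$. With the steps fixed, the recursion for $(\mathcal H_k,d_k)$ is homogeneous. Thus $h_{k+1}/h_k$ is a function of $(g_0/h_0,\omega)$. It is continuous at $(0,0)$, because the bounds above keep all denominators away from zero. Its limit does not depend on $\kappa$.

By (4.12) and dominated convergence, $|h_K/h_0|$ tends to a limit $\pi_0>0$ independent of $\kappa$. Take $\kappa=1/\pi_0$. $\square$

*Proof of Theorem 4.1.* We construct a region that the iteration cannot leave while $E\in[1/2,2]$. Put

$$\Gamma=p(\gamma_1f+\gamma_2)/a^2,\qquad\Psi=YX^{-1/\Lambda}e^{-\Gamma/\Lambda}.$$

Consider the side conditions

$$\begin{gathered}
a>0,\quad f>0,\quad0\le a'\le\eta^{1/2}f,\quad|\tau_{k-1}|\le2,\quad|\Gamma|\le1,\\
\underline w\le w^*\le\overline w,\qquad\tfrac12\le G(w^*)a|h|(1+\chi^2/E)\le2.
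\end{gathered} \tag{4.13}$$

Note that $f=\chi a|h|/X$. Hence there is $C_1\ge\max\{1,\overline w\}$, depending only on $\xi,b,\rho$, such that (4.13), $E\in[1/2,2]$ and $w\in I$ imply

$$\frac1{C_1}\le\frac{fX(1+\chi^2)}\chi\le C_1,\qquad\frac1{C_1}\le J\le C_1. \tag{4.14}$$

Choose $\bar\chi\ge1$ with $\Lambda C_1/\bar\chi^2\le\min_IT_1$, and set

$$\underline X=\frac1{40C_1^3\bar\chi},\qquad\bar\Psi=\bar\chi\,\underline X^{-1/2-1/\Lambda}.$$

Call an index *trapped* if it satisfies (4.13) and

$$X\le2C_1,\qquad\log X+\chi\ge1+\log\underline X,\qquad X\ge\underline X,\qquad\Psi\le\bar\Psi. \tag{4.15}$$

The index $K$ of Lemma 4.5 is trapped for small $\eta$.

Let $k$ be trapped with $E\in[1/2,2]$. Then $X$, $1/X$ and $\chi$ are bounded by constants depending only on $\xi,b,\rho$. So $k$ is jammed with fixed implied constants, and $w\in I$. Lemmas 4.1, 4.3 and 4.4 give (4.13) at $k+1$. Here the strict inequalities of Lemma 4.1 are uniform by compactness, and so they absorb the error in (4.8).

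Each left side in (4.15) changes by $O(\eta^2)$ in one step. An inequality can therefore fail at $k+1$ only if it is within $O(\eta^2)$ of equality at $k$. We check that in this situation the step moves away from the boundary.

**Case I: $X=2C_1+o(1)$.** By (4.14), $f\le1/4+o(1)$. Since $p\le1$, (4.9) shows that $X$ decreases.

**Case II: $\log X+\chi=1+\log\underline X+o(1)$.** Then $\chi\le1+o(1)$ and $X\le3\underline X$. By (4.14),

$$Jf/\chi\ge1/(9C_1^2\underline X)\ge40C_1/9.$$

Formulas (4.9) and (4.10) give

$$\chi_+-\chi=\nu\big[Jf/\chi-(1-f)\chi+\tfrac12\chi w(2f-2+p)+o(1)\big].$$

So $\log X+\chi$ changes by at least $\nu\,[\,40C_1/9-1-3w-o(1)\,]$. This is positive because $1+3w\le4C_1$.

**Case III: $X=\underline X+o(1)$.** The second and fourth inequalities in (4.15) give $1-o(1)\le\chi\le\bar\chi+o(1)$. By (4.14), $f\ge1/(4C_1\bar\chi\underline X)\ge1$. So $X$ increases by (4.9).

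**Case IV: $\Psi=\bar\Psi+o(1)$.** Since $X\ge\underline X$, we have $\chi\ge\bar\chi-o(1)$, and $Y$ is bounded away from zero. By (4.8)–(4.10), the quantity $-\Lambda\log\Psi=\log X-\Lambda\log Y+\Gamma$ changes by

$$\frac p{a^2}\left[f\Big(T_1(w)-\frac{\Lambda Jw}{(1+w)^2\chi^2}\Big)+T_2(w)+o(1)\right].$$

This is positive by Lemma 4.2, the choice of $\bar\chi$, and $w/(1+w)^2\le1/4$. So $\Psi$ decreases.

Hence $k+1$ is trapped. It remains to see how long $E$ stays in $[1/2,2]$. We have $\|x_k\|^2=|h|^2+ER_1^2$. Since $(Az_k)^Tx_k=\alpha_kD_k$, (4.1) gives, at a trapped index with $E\in[1/2,2]$,

$$0\le\|x_k\|^2-\|x_{k+1}\|^2=(2-p)\mu\ell|h|^2\le\frac{2|h|^4}{(a|h|)^2}\le C_2\eta^4.$$

By (4.13) and (4.15), $C_2$ depends only on $\xi,b,\rho$. Since $E_K=1+o(1)$ and $|h|=o(1)$, induction shows that every index in $[K,\,K+R_1^2/(4C_2\eta^4)]$ is trapped with $E\in[1/2,2]$.

At all these indices, and at all earlier ones, both $\|\mathcal H_k\|$ and $\|\mathcal H(z_k)\|$ are at least $|h|\ge\eta\sqrt{\underline X}$. Take $\eta=2\epsilon/\sqrt{\underline X}$. Then neither stopping test is met, and

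$$N\ge\frac{p\,\underline X^2}{256\,C_2}\cdot\frac{R^2}{\epsilon^4}.$$

Undoing the scaling gives the stated bound. The claim about $\mathbb R^4$ is the case $p=1$ of Lemma 4.2. $\square$

### 4.1. Application to a fixed planar system

The matrix in Theorem 4.1 depends on $\epsilon$. The same lemmas also rule out linear convergence on a single system with condition number one.

**Corollary 4.1.** *Let $b\ge\xi>1$, $\varphi\le0$, $\rho\in(0,1)$, $\psi=\mathbb C$ and $\mathcal H(x)=iLx$. If $\zeta L$ is large enough and $x_0\neq0$ is small enough, then Algorithm 2.1 without stopping tests satisfies $\|\mathcal H_k\|=\Theta(k^{-1/2})$ as $k\to\infty$.*

*Proof.* Normalize $L=\sigma=1$, and take $p=1$ and $\varrho=\rho/2$. Delete the slow coordinate, so that $f=a'=\chi=0$. Lemmas 4.1 and 4.3–4.5 do not use Lemma 4.2. Their proofs apply with all terms and conditions for the slow coordinate omitted.

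Starting from $K$, apply Lemma 4.4 at each index with $\eta=|h_k|$. By (4.9), $|h_k|$ decreases, so the error terms remain small. By Lemma 4.1, (4.7) and (4.8), the conditions $w^*\in[\underline w,\overline w]$ and $\frac12\le G(w^*)a|h|\le2$ persist. Then (4.9) gives $|h_{k+1}|^{-2}-|h_k|^{-2}\asymp1$ for all $k\ge K$, and the claim follows by summation. $\square$

For comparison, take $d_k=-\mathcal H_k$ on the same system. Near the solution the step $\zeta$ is accepted, and every iteration divides the residual by $\sqrt{1+\zeta^2L^2}$.

## 5. Conclusions

The modified CD direction of [1], used without switching, gives sufficient descent for every $\xi>0$, but its complexity changes at $\xi=1$. Below this value, skew-symmetric systems take $\Theta(\epsilon^{-2})$ iterations in the worst case. Above it, for large enough $\zeta L$ and small $\epsilon$, they take $\Theta(L^4R^2\sigma^{-2}\epsilon^{-4})$. This is also the worst case over all solvable Lipschitz monotone equations, so in that regime no smoothness assumption can improve the exponent.

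Two questions remain. On the curve $\Xi=1$, which contains the value $\xi=b=1$ used in the experiments of [1], we have shown only that the worst case lies between $\epsilon^{-2}$ and $\epsilon^{-4}$. For $\Xi>1$, we do not know whether the subspace constraint in Theorem 4.1 is needed when $\xi\le1$ or $\rho\le1/\sqrt2$.
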